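# Constant relative errors and finite termination for weakly sharp variational inequalities on negatively curved Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the inexact proximal point algorithm for a monotone variational inequality whose solution set is weakly sharp with modulus $\alpha$. The stepsizes are at least $\theta>0$, the relative errors are bounded by a constant $\eta$, and no correction step is used. On a Hadamard manifold with sectional curvature at most $-k^2<0$, we prove finite termination from every starting point provided that
$$k\alpha\theta\ \ge\ \max_{s\ge0}\,s\big(\eta-\tanh(s/2)\big).$$
Here either $\eta\le1$ and the solution is unique, or $\eta\le1/\sqrt2$ and the vector field is locally bounded. The threshold is exact on the hyperbolic plane. Strictly above it, we bound the number of iterations linearly in the initial distance to the solution set, with the best possible leading coefficient. On Hadamard manifolds with cocompact isometry group, for $0<\eta<1$ and with set-valued fields allowed, a finite threshold exists if and only if the manifold contains no flat plane.

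**KEYWORDS**

Variational inequalities; Inexact proximal point algorithm; Relative errors; Weak sharpness; Finite termination; Hadamard manifolds

## 1. Introduction

Sharp minima go back to Polyak [1]. Their weak version, which allows several minimizers, is due to Ferris [2] and was developed by Burke and Ferris [3]. One of its main consequences is that the proximal point algorithm finds a minimizer after finitely many steps [4]. Patriksson [5] and Marcotte and Zhu [6] carried the notion over to variational inequality problems (VIP). Finite termination of proximal methods for such problems in Hilbert spaces was studied, among others, in [7,8].

Proximal subproblems are usually solved only approximately, and a convenient rule is to accept a point once the error is at most a fraction $\eta_n$ of the step. Rockafellar [9] required these fractions to be summable. Solodov and Svaiter [10] showed that a constant fraction can cause divergence, and they restored convergence by adding a projection to each iteration.

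On manifolds, variational inequalities were formulated by Németh [11] and, for set-valued fields, by Li and Yao [12]. The proximal point algorithm for monotone fields on Hadamard manifolds was analysed in [13]. Relative errors were treated under summability or square summability in [14,15]. The recent papers [16,17] admit constant relative errors in convex minimization by using hybrid projection steps. Finite termination under conditions of weak sharp type was obtained by Bento and Cruz Neto [18] for convex functions, and by Wang, Li, López and Yao [19] for set-valued fields with summable tolerances.

The work closest to ours is that of Nguyen [20], who defined weak sharpness for VIP on Hadamard manifolds. For stepsizes bounded below by $\theta>0$, that paper proves finite termination when the errors are summable or when $\sum\eta_n^2<\infty$. For the exact algorithm it gives the bound $1+d^2(x_0,X^*)/(\alpha\theta)^2$ on the number of iterations, where $X^*$ is the solution set and $\alpha$ is its modulus of weak sharpness.

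The aim of this paper is to show that, under weak sharpness and in negative curvature, the relative errors need not tend to zero. For curvature at most $-k^2<0$ we find the smallest value of $k\alpha\theta$ that guarantees finite termination with a constant tolerance $\eta$. Above that value we also find the leading term of the worst-case number of iterations (Theorems 3.6 and 3.7). These results cover $\eta\le1$ when the solution is unique, and $\eta\le1/\sqrt2$ for general solution sets and locally bounded fields. For every $\eta<1$ we obtain a finite threshold on Gromov hyperbolic Hadamard manifolds (Theorem 3.8), and an example shows that a flat plane rules out any threshold for set-valued fields. The preparatory estimates also strengthen the three theorems of [20] on arbitrary Hadamard manifolds (Theorem 3.4).

## 2. Preliminaries

The geometric facts collected here can be found in [21,22].

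Throughout, $M$ is a finite-dimensional Hadamard manifold, that is, a complete simply connected Riemannian manifold of nonpositive sectional curvature. We write $d$ for its distance and $\mathbb B_x$ for the closed unit ball of $T_xM$. For a real number $r$ we put $r^+=\max\{r,0\}$. The map $(x,y)\mapsto\exp_x^{-1}y$ is smooth, $\|\exp_x^{-1}y\|=d(x,y)$, and
$$\|\exp_x^{-1}y-\exp_x^{-1}y'\|\le d(y,y')\qquad\text{for all }x,y,y'\in M. \tag{1}$$

The polar of a set $S\subset T_zM$ is $S^\circ=\{v:\langle v,w\rangle\le0\ \ \forall w\in S\}$. For a closed convex set $K\subset M$ and $z\in K$, the normal and tangent cones are
$$N_K(z)=\{\exp_z^{-1}y:y\in K\}^\circ,\qquad T_K(z)=[N_K(z)]^\circ .$$

**Proposition 2.1** ([23]). *Let $K\subset M$ be nonempty, closed and convex. Every $x\in M$ has a unique nearest point $z=P(x,K)$ in $K$, and $\exp_z^{-1}x\in N_K(z)$.*

We denote by $\mathbb H^2$ the hyperbolic plane of curvature $-1$. Triangles are allowed to be degenerate.

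**Proposition 2.2** ([22, II.1.7, II.1A.6, II.4.1]). *Suppose that the sectional curvature of $M$ is at most $-1$. Then each angle of a geodesic triangle in $M$ with distinct vertices is at most the corresponding angle of a triangle in $\mathbb H^2$ with the same side lengths.*

**Lemma 2.3.** *Let a triangle in $\mathbb H^2$ have sides $\rho,s,D>0$. Let $\beta$ be the angle opposite to $D$ and $\varphi$ the angle opposite to $s$. Then*
$$\cosh D=\cosh\rho\cosh s-\sinh\rho\sinh s\cos\beta, \tag{2}$$
$$1-\cos\varphi=\frac{\cosh s-\cosh(D-\rho)}{\sinh\rho\,\sinh D}, \tag{3}$$
$$e^{D-\rho}\ge\cosh s-\cos\beta\,\sinh s. \tag{4}$$

**Proof.** Formulas (2) and (3) are the law of cosines at the two vertices. Together they give $\sinh D\cos\varphi=\sinh\rho\cosh s-\cosh\rho\sinh s\cos\beta$. Adding this to (2) yields
$$e^{\rho}(\cosh s-\cos\beta\sinh s)=\cosh D+\cos\varphi\sinh D\le e^D.\qquad\square$$

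We call $M$ *$\delta$-hyperbolic* if, for all $x,y,y'\in M$, the two points of the segments $[x,y]$ and $[x,y']$ at distance $\frac12\big(d(x,y)+d(x,y')-d(y,y')\big)$ from $x$ are at most $\delta$ apart. The existence of such a $\delta$ is equivalent to Gromov hyperbolicity, and it holds when the curvature has a negative upper bound [22, III.H.1.17, III.H.1.2].

A *flat plane* is a totally geodesic isometric copy of the Euclidean plane. The isometry group of $M$ is *cocompact* if the images of some compact set under the isometries cover $M$.

**Proposition 2.4** (Flat plane theorem, [22, III.H.1.5]). *If the isometry group of $M$ is cocompact, then $M$ is Gromov hyperbolic if and only if it contains no flat plane.*

Let $X\subset M$ be closed and convex, and let $V$ assign a nonempty set $V(x)\subset T_xM$ to each $x\in X$.

**Definition 2.5.** The field $V$ is *monotone* if
$$\langle v,\exp_x^{-1}y\rangle+\langle w,\exp_y^{-1}x\rangle\le0\qquad\text{for all }x,y\in X,\ v\in V(x),\ w\in V(y).$$
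It is *locally bounded* if its values are uniformly bounded in norm near each point of $X$.

The variational inequality problem asks for $x\in X$ and $v\in V(x)$ such that
$$\langle v,\exp_x^{-1}y\rangle\ge0\qquad\text{for all }y\in X. \tag{5}$$
We always assume that its solution set $X^*$ is nonempty, closed and convex. If $V$ is single-valued, continuous and monotone, then $V$ is locally bounded and $X^*$ is closed, and $X^*$ is convex by [12, Corollary 4.7].

## 3. Weak sharpness and finite termination with relative errors

The following definition is [20, Definition 3.1], read for possibly set-valued fields.

**Definition 3.1.** The set $X^*$ is *weakly sharp with modulus* $\alpha>0$ if
$$\alpha\mathbb B_z\subset V(z)+[T_X(z)\cap N_{X^*}(z)]^\circ\qquad\text{for each }z\in X^*. \tag{6}$$

We shall need to use sharpness at solutions other than the nearest one. Case (iii) of the next proposition makes this possible.

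**Proposition 3.2.** *Let $V$ be monotone and let $X^*$ be weakly sharp with modulus $\alpha$. Let $x\in X$, $v\in V(x)$ and $z\in X^*$.*

*(i) One has $-\langle v,\exp_x^{-1}z\rangle\ge0$.*

*(ii) If $z=P(x,X^*)$, then $-\langle v,\exp_x^{-1}z\rangle\ge\alpha\, d(x,X^*)$.*

*(iii) If $V$ is locally bounded, then $-\langle v,\exp_x^{-1}z\rangle\ge\alpha\langle\nu,\exp_z^{-1}x\rangle$ for every $\nu\in N_{X^*}(z)\cap\mathbb B_z$.*

**Proof.** Assertion (i) follows from (5) at $z$ and monotonicity.

Let $y\in X$ and $p=P(y,X^*)$. Then $w=\exp_p^{-1}y$ belongs to $T_X(p)\cap N_{X^*}(p)$. If $w\ne0$, decompose $\alpha w/\|w\|$ according to (6) and take the inner product with $w$. This shows that
$$\text{some }v'\in V(p)\text{ satisfies }\ \langle v',\exp_p^{-1}y\rangle\ge\alpha\, d(y,X^*), \tag{7}$$
and (7) is trivial if $w=0$. Taking $y=x$ and using monotonicity gives (ii).

To prove (iii), put $h=\exp_z^{-1}x$, $y_t=\exp_z(th)\in X$ and $z_t=P(y_t,X^*)$ for $t\in[0,1]$. Then $d(z_t,z)\le2t\|h\|$. By (1), every $y\in X^*$ satisfies
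$$d(y_t,y)\ge\langle\nu,th-\exp_z^{-1}y\rangle\ge t\langle\nu,h\rangle .$$
Hence (7) provides $v_t\in V(z_t)$ with
$$\langle v_t,\exp_{z_t}^{-1}y_t\rangle\ge\alpha t\langle\nu,h\rangle. \tag{8}$$
The map
$$F(p,t)=\exp_p^{-1}y_t-(1-t)\exp_p^{-1}z-t\exp_p^{-1}x\in T_pM$$
is smooth, and it vanishes when $t=0$ and when $p=z$. Therefore $\|F(p,t)\|=O\big(t\,d(p,z)\big)$ for $p$ near $z$, and so $\|F(z_t,t)\|=O(t^2)$.

The vectors $v_t$ stay bounded as $t\to0$. By (i) we have $\langle v_t,\exp_{z_t}^{-1}z\rangle\le0$, and by monotonicity $\langle v_t,\exp_{z_t}^{-1}x\rangle\le-\langle v,\exp_x^{-1}z_t\rangle$. Thus (8) implies
$$\alpha t\langle\nu,h\rangle\le-t\langle v,\exp_x^{-1}z_t\rangle+O(t^2).$$
Dividing by $t$ and letting $t\downarrow0$ proves (iii). $\square$

**Remark 1.** Assertion (ii) is [20, Proposition 3.2]. Assertion (iii) is modelled on the normal cone characterization of weak sharp minima of convex functions in [3].

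The inexact proximal point algorithm of [14,20] starts from $x_0\in X$. Given $x_n$ and $\lambda_n>0$, it selects $x_{n+1}\in X$, $v_{n+1}\in V(x_{n+1})$ and an error $e_{n+1}\in T_{x_{n+1}}M$ such that
$$\big\langle\lambda_nv_{n+1}-e_{n+1}-\exp_{x_{n+1}}^{-1}x_n,\ \exp_{x_{n+1}}^{-1}y\big\rangle\ge0\qquad\text{for all }y\in X. \tag{9}$$
Our results apply to every sequence satisfying (9); see [12,15] for solvability of the subproblems. We write $d_n=d(x_n,X^*)$.

We first examine a single step that does not end in $X^*$.

**Proposition 3.3.** *Let $V$ be monotone, let $X^*$ be weakly sharp with modulus $\alpha$, and let (9) hold with $x_{n+1}\notin X^*$. Put $s=d(x_n,x_{n+1})$. Then*
$$d_n\ge d_{n+1}+\alpha\lambda_n-\|e_{n+1}\|. \tag{10}$$
*Suppose moreover that $\|e_{n+1}\|\le\eta s$, where either $0\le\eta<1$, or $\eta=1$ and $X^*$ is a singleton. Then $s\ge\alpha\lambda_n/(1+\eta)$, and the points $x_n$, $x_{n+1}$ and $z=P(x_n,X^*)$ are distinct. The angles $\beta$ at $x_{n+1}$ and $\varphi$ at $z$ of the triangle they form satisfy:*

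*(i) $\cos\beta\le\eta$;*

*(ii) $s(\eta-\cos\beta)\ge\alpha\lambda_n$ if $X^*$ is a singleton;*

*(iii) $s(\eta-\cos\beta)\ge\alpha\lambda_n\cos\varphi$ if $V$ is locally bounded.*

**Proof.** Write $x=x_{n+1}$, $e=e_{n+1}$ and $u=\exp_x^{-1}x_n$. By (9),
$$-\langle u+e,\exp_x^{-1}y\rangle\ge-\lambda_n\langle v_{n+1},\exp_x^{-1}y\rangle\qquad\text{for all }y\in X^*. \tag{11}$$
Let $z'=P(x,X^*)$ and let $w$ be the unit vector $-\exp_x^{-1}z'/d_{n+1}$. From (11) and Proposition 3.2(ii),
$$\langle u,w\rangle\ge\alpha\lambda_n-\|e\|. \tag{12}$$
For $y\in X^*$, inequality (1) at $z'$ and Proposition 2.1 give $d^2(x,y)\ge d_{n+1}^2+d^2(z',y)$. Then (1) at $x$ gives
$$2\langle\exp_x^{-1}y,\exp_x^{-1}z'\rangle\ge d^2(x,y)+d_{n+1}^2-d^2(z',y)\ge2d_{n+1}^2 .$$
Consequently
$$d(x_n,y)\ge\langle u-\exp_x^{-1}y,w\rangle\ge\langle u,w\rangle+d_{n+1}.$$
Taking the infimum over $y$ and using (12) proves (10).

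Now let $\|e\|\le\eta s$. By (12), $(1+\eta)s\ge\alpha\lambda_n$, so $s>0$. Since also $\rho:=d(x,z)>0$, the angle $\beta$ is defined. Taking $y=z$ in (11), we get
$$\rho s(\eta-\cos\beta)\ge-\lambda_n\langle v_{n+1},\exp_x^{-1}z\rangle .$$
Assertions (i) and (ii) now follow from the corresponding parts of Proposition 3.2. They imply $\cos\beta<1$, so $x_n\ne z$. Assertion (iii) follows from Proposition 3.2(iii) with $\nu=\exp_z^{-1}x_n/d_n$. $\square$

We begin with the consequences that need no further assumption on the curvature.

**Theorem 3.4.** *Let $V$ be monotone, let $X^*$ be weakly sharp with modulus $\alpha$, and let $\{x_n\}$ satisfy (9). Let $N>m\ge0$. Then $x_N\in X^*$ in each of the following cases.*

*(i) $\|e_{n+1}\|\le\alpha\lambda_n$ for $n\ge m$, and $\sum_{n=m}^{N-1}(\alpha\lambda_n-\|e_{n+1}\|)\ge d_m$.*

*(ii) $\|e_{n+1}\|\le\eta_nd(x_n,x_{n+1})$ with $0\le\eta_n\le1/\sqrt2$ for $n\ge m$, and*
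$$\alpha\sum_{n=m}^{N-1}\lambda_n\pi_n\ge2d_m,\qquad\text{where }\ \pi_n=\prod_{j=m}^{n-1}(1-\eta_j^2).$$

**Proof.** By (10), $d_{n+1}\le(d_n-\alpha\lambda_n+\|e_{n+1}\|)^+$ for every $n$. Iterating this gives (i).

For (ii), let $n\ge m$ and $x_{n+1}\notin X^*$. Use the notation of Proposition 3.3, with $\rho=d(x_{n+1},z)\ge d_{n+1}$. By (1) and $\cos\beta\le\eta_n$,
$$d_n^2\ge\rho^2+s^2-2\eta_n\rho s=\big((1-2\eta_n^2)\rho+\eta_ns\big)^2+(1-\eta_n^2)(2\eta_n\rho-s)^2 .$$
Hence $d_n\ge(1-2\eta_n^2)d_{n+1}+\eta_ns$. Adding (10) yields $2d_n\ge2(1-\eta_n^2)d_{n+1}+\alpha\lambda_n$. Therefore
$$\pi_{n+1}d_{n+1}\le\big(\pi_nd_n-\tfrac12\alpha\lambda_n\pi_n\big)^+\qquad\text{for all }n\ge m,$$
and (ii) follows. $\square$

**Remark 2.** Part (i) contains [20, Theorem 3.4]. For the exact algorithm with $\lambda_n\ge\theta$, it gives termination within $\lceil d_0/(\alpha\theta)\rceil$ iterations, in place of the quadratic bound of [20, Theorem 3.6]. For exact steps in Euclidean convex minimization, the estimate (10) is classical; see [24, Section 5.1]. Part (ii) contains [20, Theorem 3.5].

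We now turn to our main subject, the case of a constant tolerance:
$$\lambda_n\ge\theta>0\quad\text{and}\quad\|e_{n+1}\|\le\eta\,d(x_n,x_{n+1})\qquad\text{for all }n. \tag{13}$$
For $0\le\eta\le1$ and $a>0$ define
$$\Phi(\eta)=\max_{s\ge0}\,s\Big(\eta-\tanh\frac s2\Big),$$
$$G_a(s)=\cosh s+\Big(\frac as-\eta\Big)\sinh s,\qquad g(a,\eta)=\min_{s\ge a/(1+\eta)}\ln G_a(s).$$
The minimum exists because $G_a$ is positive and tends to infinity with $s$. One has $\Phi(0)=0$ and $g(a,0)=a$. The identity
$$G_a(s)-1=\frac{\sinh s}{s}\Big[a-s\Big(\eta-\tanh\frac s2\Big)\Big] \tag{14}$$
shows that $g(a,\eta)>0$ whenever $a>\Phi(\eta)$.

The next lemma handles solution sets with more than one point.

**Lemma 3.5.** *Let $0\le\eta\le1/\sqrt2$, $a>0$ and $a\ge\Phi(\eta)$. Call a triangle as in Lemma 2.3 admissible if*
$$s\ge\frac a{1+\eta}\qquad\text{and}\qquad s(\eta-\cos\beta)\ge a(\cos\varphi)^+ . \tag{15}$$

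*(i) For every $R>0$ there is $c_R>0$, depending only on $a,\eta,R$, such that $D-\rho\ge c_R$ for every admissible triangle with $D\le R$.*

*(ii) If $a>\Phi(\eta)$, there are $R,K>0$, depending only on $a,\eta$, such that $D-\rho\ge g(a,\eta)-Ke^{-2D}$ for every admissible triangle with $D\ge R$.*

**Proof.** Put $c=\cos\beta$ and $t=\tanh(s/2)$. By (15), $c\le\eta$.

We first show that every admissible triangle has $\rho<D$. Suppose that $\rho\ge D$. Then (2) gives $c\ge t\coth\rho>t$. So there is $\rho_0\in(0,\rho]$ with $\tanh\rho_0=t/c$. The function
$$f(r)=\cosh r\cosh s-c\sinh r\sinh s$$
satisfies $f(\rho_0)=\cosh\rho_0$ and $f(\rho)=\cosh D$. It is nondecreasing for $r\ge\rho_0$, because $c^2\le1/2$ implies
$$\tanh r\ge t/c\ge2ct\ge c\tanh s .$$
Hence $D\ge\rho_0$, and (3) yields
$$\cos\varphi\ge1-\frac{\cosh s-1}{\sinh^2\rho_0}=1-\frac{2(c^2-t^2)}{1-t^2}=:q(c).$$
For fixed $t$ the function $q$ is concave, with $q(t)=1$ and $q(\eta)=(1+t^2-2\eta^2)/(1-t^2)>0$. As $t<c\le\eta$, it follows that $q(c)>(\eta-c)/(\eta-t)$. Since $a\ge\Phi(\eta)\ge s(\eta-t)$, we obtain
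$$a\cos\varphi>a\,\frac{\eta-c}{\eta-t}\ge s(\eta-c),$$
which contradicts (15).

(i) If the assertion fails, there are admissible triangles with $D_j\le R$ and $D_j-\rho_j\to0$. By (1) in $\mathbb H^2$,
$$D_j^2\ge\rho_j^2+s_j^2-2\eta\rho_js_j\ge(1-\eta^2)s_j^2 .$$
Together with $s_j\ge a/(1+\eta)$, this shows that $s_j$ and $D_j$ stay in a compact subset of $(0,\infty)$. Along a subsequence all three sides converge to positive limits, and the cosines converge by (2) and (3). The limit is an admissible triangle with $\rho=D$, which we have just excluded.

(ii) Write $g=g(a,\eta)>0$ and let $D\ge g+1$. We may assume that $D-\rho<g$, so that $\rho>1$. By (4),
$$e^g>\cosh s-\eta\sinh s\ge\tfrac12(1-\eta)e^s,$$
and hence $s\le S:=g+\ln\frac2{1-\eta}$. Since $\sinh r\ge e^r/3$ for $r\ge1$, formula (3) gives $1-\cos\varphi\le9e^{g-2D}\cosh S$. Using (4) and (15), we get
$$e^{D-\rho}\ge G_a(s)-a(1-\cos\varphi)\frac{\sinh s}s\ge e^g\big(1-K_1e^{-2D}\big),\qquad K_1=\frac{9a\cosh S\sinh S}{S}.$$
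Choose $R\ge g+1$ with $K_1e^{-2R}\le1/2$. Since $\ln(1-y)\ge-2y$ on $[0,1/2]$, the assertion holds with $K=2K_1$. $\square$

**Theorem 3.6.** *Suppose that the sectional curvature of $M$ is at most $-k^2$, where $k>0$. Let $V$ be monotone, let $X^*$ be weakly sharp with modulus $\alpha$, and let $\{x_n\}$ satisfy (9) and (13). Assume one of the following:*

*(A) $X^*$ is a singleton and $0\le\eta\le1$;*

*(B) $V$ is locally bounded and $0\le\eta\le1/\sqrt2$.*

*Put $a=k\alpha\theta$. If $a\ge\Phi(\eta)$, then $x_n\in X^*$ for all sufficiently large $n$. If $a>\Phi(\eta)$, then $x_n\in X^*$ for all*
$$n\ \ge\ \frac{k\,d(x_0,X^*)}{g(a,\eta)}+C, \tag{16}$$
*where $C=0$ in case (A), and $C$ depends only on $a$ and $\eta$ in case (B).*

**Proof.** Multiplying the metric by $k^2$ multiplies distances and the modulus by $k$, and it preserves monotonicity, (9) and (13). We may therefore take $k=1$.

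Whenever $x_{n+1}\notin X^*$, consider the triangle of Proposition 3.3. Its sides are
$$D=d_n,\qquad s\ge a/(1+\eta),\qquad\rho=d(x_{n+1},z)\ge d_{n+1}.$$
Replace it by a triangle in $\mathbb H^2$ with the same sides. By Proposition 2.2, neither $\cos\beta$ nor $\cos\varphi$ increases. Thus assertions (i)–(iii) of Proposition 3.3 remain true for the new triangle, and from now on $\beta$ and $\varphi$ denote its angles.

*Case (A).* Here $-\cos\beta\ge a/s-\eta\ge-\tanh(s/2)$. By (2),
$$\cosh D\ge\cosh\rho\cosh s-\sinh\rho\,(\cosh s-1)=\cosh\rho+e^{-\rho}(\cosh s-1).$$
So $\{d_n\}$ is nonincreasing, and each step with $x_{n+1}\notin X^*$ lowers $\cosh d_n$ by at least $e^{-d_0}\big(\cosh(a/2)-1\big)$. There can be only finitely many such steps.

Moreover, (4) gives $e^{D-\rho}\ge G_a(s)$. Hence $d_{n+1}\le(d_n-g(a,\eta))^+$ for all $n$. When $a>\Phi(\eta)$, this proves (16) with $C=0$.

*Case (B).* The triangle is admissible in the sense of Lemma 3.5. Therefore, for every $R>0$,
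$$d_{n+1}\le(d_n-c_R)^+\qquad\text{whenever }d_n\le R. \tag{17}$$
Taking $R>d_0$ proves finite termination.

Now let $a>\Phi(\eta)$ and $g=g(a,\eta)$. Take $R$ and $K$ from Lemma 3.5(ii), and enlarge $R$ so that $Ke^{-2R}\le g/2$. Then
$$d_n-d_{n+1}\ge g-Ke^{-2d_n}\ge g/2\qquad\text{whenever }d_n>R\text{ and }d_{n+1}>0. \tag{18}$$
In particular, there is a first index $m$ with $d_m\le R$. For $n\le m-2$, inequality (18) applies and gives $d_n\ge(m-1-n)g/2$. Hence
$$\sum_{n=0}^{m-2}e^{-2d_n}\le\sum_{j\ge1}e^{-jg}\le\frac1g .$$
Summing (18) over $0\le n\le m-2$ gives $(m-1)g\le d_0+K/g$, and this inequality is trivial if $m\le1$. By (17), $x_n\in X^*$ for all $n\ge m+R/c_R$. Thus (16) holds with $C=1+K/g^2+R/c_R$. $\square$

**Remark 3.** The inequalities $\tanh r\le r$ and $\tanh(\eta r)\ge\eta\tanh r$ for $r\ge0$ give
$$\eta^2/2\le\Phi(\eta)\le\Phi(1)\,\eta^2 .$$
Some values are listed in Table 1. For example, when the curvature is at most $-1$ and $V$ is continuous, an error of half the step is harmless at every iteration as soon as $\alpha\theta\ge0.128$.

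| $\eta$ | 0.1 | 0.25 | 0.5 | $1/\sqrt2$ | 0.9 | 1 |
|---|---|---|---|---|---|---|
| $\Phi(\eta)$ | 0.0050 | 0.0314 | 0.1278 | 0.2619 | 0.4396 | 0.5569 |

**Table 1.** The threshold $\Phi$, rounded to four decimals.

No threshold exists for $\eta>1$. Indeed, let $X$ be a unit speed geodesic ray $\gamma$ and let $V=\alpha\gamma'$. The points $x_n=\gamma(ns)$, with $\lambda_n=\theta$ and errors $(\alpha\theta+s)\gamma'$, satisfy (9) and (13) whenever $s\ge\alpha\theta/(\eta-1)$.

We next show that neither the threshold nor the leading coefficient in (16) can be lowered, even for smooth single-valued fields.

**Theorem 3.7.** *Let $M$ be the hyperbolic plane of curvature $-k^2$. Let $\alpha,\theta>0$, $0\le\eta\le1$ and $a=k\alpha\theta$. Consider problems (5) in which $V$ is single-valued, smooth and monotone on $M$, and $X^*$ is a singleton that is weakly sharp with modulus $\alpha$. Consider sequences satisfying (9) and (13) with $\lambda_n=\theta$.*

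*(i) If $a<\Phi(\eta)$, then some such problem has such a sequence with $d(x_n,X^*)\to\infty$.*

*(ii) If $a>\Phi(\eta)$ and $0<L<k/g(a,\eta)$, then some such problem has such sequences with $d(x_0,X^*)$ arbitrarily large and $x_n\notin X^*$ for all $n\le L\,d(x_0,X^*)$.*

**Proof.** We may take $k=1$. We use the half-plane $\{(p,q):q>0\}$ with the metric $(dp^2+dq^2)/q^2$ and the orthonormal frame $E_1=q\,\partial_p$, $E_2=-q\,\partial_q$. Its exponential map is given by
$$\exp_{(p,q)}\big(s\sin\psi\,E_1+s\cos\psi\,E_2\big)=\Big(p+\frac{q\sin\psi\sinh s}h,\ \frac qh\Big),\qquad h=\cosh s+\cos\psi\sinh s. \tag{19}$$

*The problem.* The field $E_2$ is the gradient of the convex Busemann function $-\ln q$, so it is monotone. The field $W=p\,\partial_p+q\,\partial_q$ generates the dilations, which are isometries. Hence $\langle W,\gamma'\rangle$ is constant along every geodesic $\gamma$, and both $W$ and $-W$ are monotone.

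Fix $\omega\in(0,\pi/2)$ and put $\sigma=\alpha/\cos\omega$ and $b=\theta\sigma=a/\cos\omega$. For every $\mu\ge-\sigma$, the field
$$V=(\sigma+\mu)E_2+\mu W=\mu\frac pq\,E_1+\sigma E_2$$
is smooth and monotone. Let
$$z=(0,1),\qquad Q=\{w\in T_zM:\langle w,E_2\rangle\ge\|w\|\cos\omega\},\qquad X=\exp_zQ .$$
The sector $X$ is an intersection of two closed hyperbolic half-planes, so it is closed and convex. Its tangent cone at $z$ is $Q$.

We have $\langle V(z),w\rangle\ge\alpha\|w\|$ for $w\in Q$, so $z$ is a solution. By monotonicity, every $x\in X$ satisfies $\langle V(x),\exp_x^{-1}z\rangle\le-\alpha d(x,z)$, so there is no other solution. The inequality on $Q$ also gives $\alpha\mathbb B_z-V(z)\subset Q^\circ$, which is (6).

As $x$ tends to the ideal point $(0,0)$, the direction of $\exp_z^{-1}x$ tends to $E_2$. Therefore $X\setminus\{z\}$ contains a Euclidean half-disc $U=\{(p,q):q>0,\ p^2+q^2\le r_0^2\}$ with $r_0>0$.

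*The sequence.* Suppose that $s$ satisfies
$$s>\frac b{1+\eta},\qquad\tanh\frac s2\le\eta,\qquad G_b(s)\ne1. \tag{20}$$
Define $\psi\in(0,\pi)$ by $\cos\psi=b/s-\eta$, so that $h=G_b(s)$ in (19). For $r>0$ put
$$\xi=\frac{\sin\psi\sinh s}{1-h},\qquad\mu=\frac{s(1-h)}{\theta\sinh s},\qquad x_n=rh^n(\xi,1).$$
By (14), $\theta(\sigma+\mu)=s(\eta-\tanh(s/2))\ge0$, so this value of $\mu$ is allowed. By (19) and the choice of $\xi$ and $\mu$,
$$\exp_{x_{n+1}}^{-1}x_n=s\sin\psi\,E_1+s\cos\psi\,E_2,\qquad\theta V(x_{n+1})=s\sin\psi\,E_1+bE_2 .$$
The vector $e_{n+1}:=\theta V(x_{n+1})-\exp_{x_{n+1}}^{-1}x_n$ thus equals $\eta sE_2$. Hence (9) and (13) hold as long as the points remain in $X$.

(i) Choose $\omega$ so small that $b<\Phi(\eta)$, and let $s$ attain the maximum defining $\Phi(\eta)$. Then $s(\eta-\tanh(s/2))>b$. This gives (20), with $h<1$ by (14). For small $r$, all the points $x_n$ lie in $U$, and $d(x_n,z)\ge|\ln(rh^n)|\to\infty$.

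(ii) Let $s_0$ attain the minimum defining $g(a,\eta)$. Then $g(b,\eta)\le\ln G_b(s_0b/a)$, and the right side tends to $g(a,\eta)$ as $\omega\to0$. So we can fix $\omega$ with $0<g(b,\eta)<1/L$. Let $s$ attain the minimum defining $g(b,\eta)$, so that $h=G_b(s)=e^{g(b,\eta)}>1$.

If $s>b/(1+\eta)$, then
$$0=G_b'(s)=\cosh s\,\Big(\tanh s-\eta+b\,\frac{s-\tanh s}{s^2}\Big).$$
Hence $\tanh s<\eta$, and (20) holds. If $s=b/(1+\eta)$, we take instead $\psi=0$ and $\xi=\mu=0$. Then $h=e^s$, and again $e_{n+1}=(b-s)E_2=\eta sE_2$.

In both cases $x_n\in U$ as long as $rh^n\sqrt{1+\xi^2}\le r_0$, that is, for
$$n\le\frac{\ln(1/r)+\ln\big(r_0/\sqrt{1+\xi^2}\big)}{g(b,\eta)} .$$
For $r<1$ we have $\ln(1/r)\le d(x_0,z)\le\ln(1/r)+|\xi|$. So for all small $r$, the above range contains every $n\le L\,d(x_0,z)$. Beyond it, the sequence can be continued by exact steps, which exist for a continuous monotone field on $M$ (see [15, Lemma 3]). $\square$

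**Remark 4.** The construction can be placed in any totally geodesic plane of curvature $-k^2$. Hence the threshold is also exact on every real, complex or quaternionic hyperbolic space whose largest sectional curvature is $-k^2$, since these spaces contain such planes [22, II.10].

Finally, we ask on which manifolds some finite threshold exists. The next result needs neither a negative curvature bound nor assumption (A) or (B).

**Theorem 3.8.** *Let $M$ be $\delta$-hyperbolic, let $V$ be monotone, and let $X^*$ be weakly sharp with modulus $\alpha$. Let $\{x_n\}$ satisfy (9) and (13) with $0\le\eta<1$, and put $\Delta=\delta\sqrt{2/(1-\eta)}$. If $\alpha\theta>\eta\Delta$, then $x_n\in X^*$ for all*
$$n\ge\frac{(1+\eta)\,d(x_0,X^*)}{\alpha\theta-\eta\Delta}.$$

**Proof.** Let $x_{n+1}\notin X^*$. In the notation of Proposition 3.3, put $\rho=d(x_{n+1},z)$ and $\ell=(\rho+s-d_n)/2$. Apply (1) to the points of $[x_{n+1},z]$ and $[x_{n+1},x_n]$ at distance $\ell$ from $x_{n+1}$. This gives
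$$\delta^2\ge2\ell^2(1-\cos\beta)\ge2\ell^2(1-\eta).$$
Hence $2\ell\le\Delta$, and so $d_n-d_{n+1}\ge s-\Delta$. By (10), also $d_n-d_{n+1}\ge\alpha\theta-\eta s$. Multiplying the first inequality by $\eta$ and adding the second, we get
$$(1+\eta)(d_n-d_{n+1})\ge\alpha\theta-\eta\Delta .$$
Thus $d_{n+1}\le\big(d_n-(\alpha\theta-\eta\Delta)/(1+\eta)\big)^+$ for every $n$, and the conclusion follows. $\square$

The following example adds a sharp term to the rotation example of Solodov and Svaiter [10].

**Example 3.9.** Suppose that $M$ contains a flat plane $X$, which we identify with $\mathbb C$. Let $\alpha,\theta>0$ and $0<\eta\le1$ be arbitrary. Put
$$\tau=\frac\eta2,\qquad\zeta=-\tau^2+i\tau\sqrt{1-\tau^2},\qquad\mu=\frac{\tau\sqrt{1-\tau^2}}\theta,$$
and define
$$V(x)=\alpha\frac x{|x|}+i\mu x\quad(x\ne0),\qquad V(0)=\{v\in\mathbb C:|v|\le\alpha\}.$$
This field is the sum of the subdifferential of $\alpha|\cdot|$ and a skew linear map, so it is monotone and locally bounded. We have $X^*=\{0\}$. Condition (6) holds because the polar cone in it is the orthogonal complement of $T_0X$.

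Let $|x_0|\ge\alpha\theta/\tau^2$ and $x_n=(1+\zeta)^{-n}x_0$. Since $|1+\zeta|^2=1-\tau^2$, the numbers $|x_n|$ increase to infinity. Moreover $x_n-x_{n+1}=\zeta x_{n+1}$ and $|\zeta|=\tau$. The error $e_{n+1}=\theta V(x_{n+1})-\zeta x_{n+1}$ therefore satisfies
$$|e_{n+1}|=\alpha\theta+\tau^2|x_{n+1}|\le2\tau^2|x_{n+1}|=\eta\,d(x_n,x_{n+1}).$$
So (9) and (13) hold with $\lambda_n=\theta$, and the sequence diverges however large $\alpha\theta$ is.

**Corollary 3.10.** *Suppose that the isometry group of $M$ is cocompact, and let $0<\eta<1$. The following statements are equivalent.*

*(a) There is $T>0$ with the following property: for every monotone, possibly set-valued, problem (5) on $M$ whose solution set is weakly sharp with modulus $\alpha$, every sequence satisfying (9) and (13) with $\alpha\theta\ge T$ eventually lies in $X^*$.*

*(b) $M$ contains no flat plane.*

**Proof.** Example 3.9 shows that (a) implies (b). The converse follows from Proposition 2.4 and Theorem 3.8. $\square$

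**Remark 5.** Suppose that the curvature is at most $-k^2$, that $1/\sqrt2<\eta<1$, and that $X^*$ may have more than one point. By Theorems 3.7 and 3.8, the worst-case threshold for $k\alpha\theta$ is finite and at least $\Phi(\eta)$. We have not determined its exact value in this range.
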